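\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{dfn}{Definition}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\uy}{\underline{y}}
\newcommand{\uq}{\underline{q}}
\newenvironment{pf}{\par\textit{Proof:} }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{Aloha Games Determine Queue Stability within a Constant Factor under Symmetric Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aloha games with spatial reuse describe the rates that permanently backlogged users can obtain from slotted Aloha on an interference graph. This paper shows that, when interference is symmetric, the game also determines the stability region of the buffered network within a universal constant factor. Specifically, suppose that the arrivals and transmission opportunities are independent across users, and jointly stationary and ergodic. If the queues are stable from every initial backlog at arrival rates $\uy$, then the game with target rates $\uy/20$ has a Nash equilibrium. The constant does not depend on the graph, the number of users, the rates or the traffic statistics. This is a converse to the classical inner bound on the stability region, and its proof uses no decoupling assumption. A three-user example shows that the factor cannot be 1. Symmetry is finally shown to be essential: for directed interference with at most $\Delta$ interferers per user, the worst-case factor has order exactly $\log\Delta$.
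\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{lotted} Aloha has been studied through two kinds of models. In the first kind, every user always has a packet to send. Jin and Kesidis \cite{JK} formulate a game in which such users adjust their transmission probabilities to meet target rates. In \cite{LCW}, Lyu, Chew and Wong place this game on an arbitrary interference graph and identify its Nash equilibrium (NE) as a least fixed point. They then explore numerically which target rates are feasible, and how throughput depends on connectivity. The feasible rates form the saturation throughput region, whose geometry is studied by Gupta and Stolyar \cite{GS}. Its defining inequalities are also those of the asymmetric Lov\'asz local lemma \cite{Spencer}.

In the second kind of model, packets arrive at random and wait in buffers, and a user with an empty buffer is silent. Tsybakov and Mikhailov \cite{TM} ask which arrival rates can be carried with stable queues. Most of the answers concern a fully connected network. Rao and Ephremides \cite{RE} obtain inner bounds from dominant systems. Szpankowski \cite{Szp} gives an exact criterion, which involves unknown joint probabilities of empty queues. The stability region is shown to agree with the saturation region for a special correlated arrival process in \cite{Anantharam}, and in the limit of many users in \cite{BMP}. A review can be found in \cite{XWW}.

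With spatial reuse, every rate vector strictly inside the saturation region can still be stabilized, and queue-based protocols which achieve such regions are given in \cite{Stolyar,BFS}. However, these are sufficient conditions. Yang and Dai \cite{YD} compute stability regions for networks with multiple receivers from fixed-point equations in which the users are active independently of each other. In the actual network they are not independent. Queues that share an interferer fill and empty together, so the neighbors of a user can be simultaneously silent far more often than a product formula predicts. This leaves a basic question about the game in \cite{LCW}. If the game has no equilibrium, is the buffered network really overloaded, or can correlated queues carry arbitrarily more traffic?

In this paper, we answer the question up to constants, for inputs that are independent across users and jointly stationary and ergodic. On every undirected interference graph, \emph{stability of the queues at rates $\uy$ implies that the game has an NE at rates $\uy/20$} (Theorem \ref{main}). A convex program therefore gives the largest stable load in any direction within a factor of 20. On directed graphs, which are also allowed in \cite{LCW}, no constant is possible. With at most $\Delta$ interferers per user, the worst-case factor has order $\log\Delta$ (Theorem \ref{directed}).

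Notice that a constant factor is easy to obtain for a fully connected network, since its total rate cannot exceed 1. The same is true when every neighborhood is covered by a few cliques. Such arguments fail on general graphs. On a large complete bipartite graph of degree $\Delta$, the common rate $(\ln\Delta)/(2\Delta)$ can be scheduled, and first transmissions alone leave each user enough free slots. Yet the game allows at most $1/(\Delta+1)$. A converse has to account for retransmissions that cause further retransmissions, to any depth. To our knowledge, no outer bound with a factor independent of the graph was previously known.

Section \ref{SecModel} gives the model, and Section \ref{SecMath} collects tools on stationary queues and on sums over clusters of users. In Section \ref{SecNec}, we use these sums to bound the probability that a set of users is silent, and obtain a necessary condition for stability. In Section \ref{SecNE}, we construct an equilibrium of the game from this condition, and derive a relationship between throughput and topology. Section \ref{SecCase} shows that the factor cannot be 1 and treats directed interference. Section \ref{SecConc} concludes.

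\section{Model for Buffered Aloha with Spatial Reuse}\label{SecModel}

The players are transmit-receive pairs, indexed by $\cN=\{1,\dots,N\}$. Let $\Gamma(i)\subset\cN\setminus\{i\}$ be the set of players whose transmissions destroy those of player $i$. In terms of the interference matrix of \cite{LCW}, $\Gamma(i)=\{j:a_{ij}=1\}$. Interference is \emph{symmetric} if $j\in\Gamma(i)$ implies $i\in\Gamma(j)$. All rates in this paper are positive.

In the game with target rates $\uy$, the players look for transmission probabilities $\uq$ that satisfy
\begin{equation}\label{game}
y_i\le q_i\prod_{j\in\Gamma(i)}(1-q_j),\qquad\forall i\in\cN,
\end{equation}
with equality. Let $\cY$ be the set of $\uy$ for which (\ref{game}) holds for some $\uq\in[0,1]^N$, and let $\cY^\circ$ be the set for which it can hold with all inequalities strict. The best-response map $q_i\mapsto y_i/\prod_{j\in\Gamma(i)}(1-q_j)$ preserves order. Hence, if $\uq$ satisfies (\ref{game}), the iterates from $\underline 0$ stay below $\uq$ and increase to the least solution $\uq^*$ of the equalities. Following \cite{LCW}, we call $\uq^*$ the NE. The game thus has an NE exactly when $\uy\in\cY$.

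The buffered network is specified as follows.

\textit{Inputs}: In slot $t\in\mathbb Z$, player $i$ receives $b_i(t)\in\{0,1,2,\dots\}$ packets, and has a transmission opportunity if $\xi_i(t)=1$, where $\xi_i(t)\in\{0,1\}$. The process $(b_i,\xi_i)$ is the \emph{input} of player $i$. Throughout the paper, \emph{the $N$ inputs are mutually independent, and their joint process is stationary and ergodic}. We write $y_i=\EE b_i(0)\in(0,\infty)$ and $p_i=\EE\xi_i(0)$.

\textit{Dynamics}: Player $i$ has a queue of length $Q_i(t)$. Its transmission indicator $T_i$ and its clear-channel indicator $H_i$ are
\[
T_i(t)=\xi_i(t)\ind\{Q_i(t)>0\},\qquad H_i(t)=\prod_{j\in\Gamma(i)}(1-T_j(t)),
\]
and
\begin{equation}\label{dyn}
Q_i(t+1)=\big(Q_i(t)-\xi_i(t)H_i(t)\big)^++b_i(t).
\end{equation}

\textit{Stability}: The network is \emph{stable} if, for every initial backlog, the family $\{\underline Q(t):t\ge0\}$ is tight. When $\underline Q$ is an irreducible Markov chain, this is positive recurrence.

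In \emph{standard Aloha}, the $\xi_i(t)$ are independent coin flips, independent of the arrivals. The model also allows opportunities that are correlated in time or with the player's own arrivals. Let $\cS$ be the set of rate vectors $\uy$ of all stable networks on the given interference graph. Our goal is to prove that
\begin{equation}\label{sandwich}
\cY^\circ\subset\cS\subset 20\,\cY^\circ
\end{equation}
whenever interference is symmetric.

\section{Mathematical Foundation}\label{SecMath}

In this section, we recall two classical theorems and introduce the cluster sums that connect the queues to the game.

\begin{thm}[Loynes \cite{Loynes,BB}]\label{loynes}
Let $(b(t),\sigma(t))$ be nonnegative, stationary and ergodic, with $\EE b(0)<\EE\sigma(0)<\infty$. The recursion $V(t+1)=(V(t)-\sigma(t))^++b(t)$ has the finite stationary solution
\[
V(t)=\sup_{n\ge1}\Big(\sum_{s=1}^{n}b(t-s)-\sum_{s=1}^{n-1}\sigma(t-s)\Big),
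\]
which satisfies $\EE\min\{V(0),\sigma(0)\}=\EE b(0)$. Almost surely, every solution started from a finite value eventually coincides with it.
\end{thm}

The first inclusion in (\ref{sandwich}) is a well-known consequence. If $\uq$ satisfies (\ref{game}) strictly, run standard Aloha with $p_i=q_i$. Then $Q_i$ is bounded by a single queue with service $\xi_i\prod_{j\in\Gamma(i)}(1-\xi_j)$, whose mean exceeds $y_i$. This works for all arrival processes allowed by the model.

\begin{thm}[Kac's formula and the maximal ergodic inequality \cite{Petersen}]\label{kac}
Let $H$ be a stationary ergodic $\{0,1\}$-valued process with mean $\pi>0$, and let $g_1<g_2<\cdots$ be the integers $s\ge1$ with $H(-s)=1$. Given $H(0)=1$, the gaps $g_1,g_2-g_1,\dots$ are stationary with mean $1/\pi$. Consequently, with conditional probability at least $1/2$, we have $g_m\le 2m/\pi$ for all $m$.
\end{thm}

\begin{dfn}
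Let $S,U\subset\cN$. A set $C\subset\cN$ is \textbf{$U$-attached to $S$} if every $k\in C$ is the end of a sequence $k_0,\dots,k_m=k$ in $C$, with $m\ge0$, such that $k_0\in S$ and
\[
k_{l-1}\in U,\qquad k_l\in\Gamma(k_{l-1}),\qquad 1\le l\le m.
\]
The empty set is always attached.
\end{dfn}

\begin{dfn}
For weights $z\in[0,\infty)^N$, write $z^C=\prod_{j\in C}z_j$. The \textbf{cluster sum} is
\[
\Psi_U(S;z)=\sum_{C\ U\text{-attached to }S}z^C.
\]
\end{dfn}

We write $U-j$ for $U\setminus\{j\}$, and $z^{(j)}$ for $z$ with its $j$th entry replaced by 0. The weights $z\oplus z'$ are defined by $1+(z\oplus z')_j=(1+z_j)(1+z'_j)$.

\begin{lem}\label{cluster}
The cluster sum is at least 1, is nondecreasing in $U$, $S$ and $z$, and has the following properties.

(a) If $z$ vanishes on $S\cap U$, then $\Psi_U(S;z)=\prod_{j\in S}(1+z_j)$.

(b) If $j\in S\cap U$, then $\Psi_U(S;z)=\Psi_{U-j}(S;z^{(j)})+z_j\Psi_{U-j}(S\cup\Gamma(j);z^{(j)})$.

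(c) If $j\notin U$, then $\Psi_U(S;z)\le(1+z_j)\Psi_U(S;z^{(j)})$.

(d) $\Psi_U(S;z)\Psi_U(S';z')\le\Psi_U(S\cup S';z\oplus z')$.

(e) $\sum_{v\in S\cap U}z'_v\Psi_U(S\cup\Gamma(v);z)\le\Psi_U(S;z\oplus z')$.

(f) If interference is symmetric, then $\Psi_{\cN}(S;z)\le\Psi_U(S;\hat z)$, where $\hat z_j=z_j$ for $j\in U$ and $\hat z_j=z_j\Psi_{\cN}(\Gamma(j);z^{(j)})$ for $j\notin U$.
\end{lem}

\begin{pf}
The lower bound and monotonicity are immediate. In (a), an attached set of nonzero weight avoids $S\cap U$, so it is a subset of $S$. For (b), separate the sets according to whether they contain $j$. A set $C\ni j$ is $U$-attached to $S$ exactly when $C-j$ is $(U-j)$-attached to $S\cup\Gamma(j)$. For (c), removing $j\notin U$ from an attached set leaves it attached.

Since $(z\oplus z')_j=z_j+z'_j+z_jz'_j$, the sum $\Psi_U(S;z\oplus z')$ equals the sum of $z^C(z')^{C'}$ over all pairs $(C,C')$ whose union is $U$-attached to $S$. Part (d) follows because the union of sets attached to $S$ and to $S'$ is attached to $S\cup S'$. Part (e) follows by keeping the pairs in which $C'=\{v\}$ with $v\in S\cap U$, and $C$ is attached to $S\cup\Gamma(v)$.

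For (f), let $C$ be $\cN$-attached to $S$, and let $C_0$ be its largest subset that is $U$-attached to $S$. Then $C\cap S\subset C_0$, so every connected component of $C\setminus C_0$ has a neighbor in $C_0$. By maximality of $C_0$, this neighbor is outside $U$. Assign each component to its smallest such neighbor $j$, and let $C_j$ be the union of the components assigned to $j$. The set $C_j$ avoids $j$ and is $\cN$-attached to $\Gamma(j)$. The map $C\mapsto(C_0,(C_j)_{j\in C_0\setminus U})$ is injective and preserves weight, and $\Psi_U(S;\hat z)$ sums over all such families.
\end{pf}

Identity (b) is modeled on the deletion recursion behind Shearer's form of the local lemma \cite{Shearer,SS}. The difference is that each player can be used only once.

\section{Necessary Conditions for Stability}\label{SecNec}

In this section, we assume that the network is stable. Symmetry is not needed.

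\subsection{Ordering of the Players}

For disjoint sets $U,R\subset\cN$, the \emph{auxiliary network} $(U,R)$ is driven by the same inputs as the original one. The players in $U$ follow (\ref{dyn}). The players in $R$ are saturated, with $Q_j\equiv\infty$, and the others are removed, with $Q_j\equiv0$.

The right side of (\ref{dyn}) is nondecreasing in every queue length. Hence, if the queues in $U$ start empty at time $-n$, their lengths at time $t$ are nondecreasing in $n$. The limits may be infinite, and they still satisfy (\ref{dyn}). We denote the limiting processes by $Q^{U,R}$, $T^{U,R}$ and $H^{U,R}$. They are functions of the inputs of $U\cup R$, and are jointly stationary and ergodic with all inputs. Induction on time gives
\begin{equation}\label{mono}
R\subset R',\quad U\cup R\subset U'\cup R'\quad\Longrightarrow\quad T^{U,R}\le T^{U',R'},\quad H^{U,R}\ge H^{U',R'}.
\end{equation}

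The next lemma is a version of the dominant-system argument of \cite{RE,Szp}; see also \cite{BJL}.

\begin{lem}\label{order}
The players can be numbered so that, for every $i$,
\begin{equation}\label{peel}
y_i\le p_i\,\PP\big(H_i^{U,R}(0)=1\big),\qquad U=\{1,\dots,i-1\},\quad R=\{i+1,\dots,N\}.
\end{equation}
\end{lem}

\begin{pf}
Let $R$ be nonempty and $U=\cN\setminus R$. We claim that some $i\in R$ has $y_i\le\EE[\xi_i(0)H_i^{U,R}(0)]$.

Suppose not. Let $H_i^{[n]}(t)$ be the clear-channel indicator at time $t$ in the network $(U,R)$ started empty at time $t-n$. This process is stationary and decreases to $H_i^{U,R}$ as $n\to\infty$. Fix $n$ such that $\EE[\xi_i(0)H_i^{[n]}(0)]<y_i$ for all $i\in R$. By the ergodic theorem, the sums
\[
Z_i(t)=\sum_{s=0}^{t-1}\big(b_i(s)-\xi_i(s)H_i^{[n]}(s)\big),\qquad i\in R,
\]
tend to infinity almost surely. So for a large integer $L$, the event that $L-n+Z_i(t)\ge1$ for all $i\in R$ and $t\ge0$ has positive probability.

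Start the original network with $L$ packets at each player in $R$ and none elsewhere. Until a queue in $R$ empties, its transmissions are those of $(U,R)$ started empty at time 0. In that network $H_i(t)\le H_i^{[n]}(t)$ for $t\ge n$. Thus $Q_i(t)\ge L-n+Z_i(t)$ for $i\in R$, up to and including the first time a queue in $R$ is empty. On the above event this time never comes, and the queues in $R$ tend to infinity. This contradicts stability and proves the claim.

By (\ref{mono}), $H_i^{U,R}\le H_i^{U,R-i}$, and the latter is independent of $\xi_i$. The player in the claim therefore satisfies $y_i\le p_i\PP(H_i^{U,R-i}(0)=1)$. Starting from $R=\cN$, give this player the next number, move it from $R$ to $U$, and repeat.
\end{pf}

We keep this numbering from now on. In particular, $0<y_i\le p_i\le1$. Call $(U,R)$ \emph{ordered} if $j<k$ for all $j\in U$ and $k\in R$. Then (\ref{mono}) and (\ref{peel}) give
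\begin{equation}\label{service}
y_j\le p_j\,\PP\big(H_j^{U-j,R}(0)=1\big)\qquad\text{for ordered }(U,R)\text{ and }j\in U.
\end{equation}

\subsection{Activity of a Single Player}

In the game, a player who finds a clear channel with probability $h$ transmits with probability $y_j/h$. A queue transmits at least half as often, even after conditioning on any event of positive probability that concerns the other players.

\begin{lem}\label{activity}
Let $(U,R)$ be ordered and $j\in U$. Let $E$ be an event of positive probability, determined by the inputs of the players other than $j$, and put
\[
h=\sup_{s\in\mathbb Z}\PP\big(H_j^{U-j,R}(s)=1\mid E\big).
\]
Then $y_j\le p_jh$, and $\PP(T_j^{U,R}(t)=1\mid E)\ge y_j/(2h)$ for every $t$.
\end{lem}

\begin{pf}
Write $\bar H=H_j^{U-j,R}$. The time averages of $\bar H$ converge almost surely to $\EE\bar H(0)$, and so do their conditional expectations given $E$. Hence $h\ge\EE\bar H(0)$, and (\ref{service}) gives $y_j\le p_jh$.

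After a time shift, we may take $t=0$. Define
\[
B_n=\sum_{s=1}^nb_j(-s),\qquad \Xi_n=\sum_{s=1}^{n-1}\xi_j(-s),\qquad M=\sup_{n:\,B_n>0}\frac{B_n}{\Xi_n}\in(0,\infty].
\]
Since $H_j^{U,R}\le\bar H$, the recursion (\ref{dyn}) gives, for all $n\ge1$,
\[
Q_j^{U,R}(0)\ge B_n-\sum_{s=1}^{n-1}\xi_j(-s)\bar H(-s).
\]
Condition on $E$ and on the whole input of player $j$, which is independent of $(E,\bar H)$. The last sum has conditional mean at most $h\Xi_n$. By Markov's inequality, the queue is empty with conditional probability at most $h\Xi_n/B_n$ whenever $B_n>0$, and hence at most $h/M$. It follows that
\begin{equation}\label{integral}
\PP\big(T_j^{U,R}(0)=1\mid E\big)\ge\EE\Big[\xi_j(0)\Big(1-\frac hM\Big)^{+}\Big]=\int_h^\infty\frac{h}{u^2}\,\PP\big(\xi_j(0)=1,\,M>u\big)\,du.
\end{equation}
For $u>h$ we have $up_j>y_j$, so Theorem \ref{loynes} applies with $b=b_j$ and $\sigma=u\xi_j$. Its solution $V(0)=\sup_n(B_n-u\Xi_n)$ is positive exactly when $M>u$. Therefore
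\[
y_j=\EE\min\{V(0),u\xi_j(0)\}\le u\,\PP\big(\xi_j(0)=1,\,M>u\big).
\]
The integral in (\ref{integral}) is thus at least $\int_h^\infty hy_ju^{-3}du=y_j/(2h)$.
\end{pf}

\subsection{Probability of Joint Silence}

Call the weights $z$ \emph{admissible} for $(U,R)$ if they vanish outside $U\cup R$ and
\begin{equation}\label{adm}
(1+z_j)(1-y_j/2)\le1\quad(j\in U),\qquad(1+z_j)(1-p_j)\le1\quad(j\in R).
\end{equation}
In the next proposition each player is observed in a slot of its own. This freedom is what allows the induction to close.

\begin{proposition}\label{silence}
Let $(U,R)$ be ordered and let $z$ be admissible for it. For every $S\subset\cN$ and all slots $(t_k)_{k\in S}$,
\begin{equation}\label{sil}
\PP\big(T_k^{U,R}(t_k)=0\text{ for all }k\in S\big)\le\frac1{\Psi_U(S;z)}.
\end{equation}
\end{proposition}

\begin{pf}
Denote the left side by $P$, and assume $P>0$. We use induction on $|U|$. If $S\cap U=\emptyset$, independence gives $P=\prod_{k\in S\cap R}(1-p_k)$, and (\ref{sil}) follows from (\ref{adm}) and Lemma \ref{cluster}(a).

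Otherwise choose $j\in S\cap U$. Let $E$ be the event that $T_k^{U-j,R}(t_k)=0$ for all $k\in S$. By (\ref{mono}), the event in (\ref{sil}) is contained in $E\cap\{T_j^{U,R}(t_j)=0\}$. With $h\le1$ as in Lemma \ref{activity}, we obtain $P\le\PP(E)(1-y_j/(2h))$. Since $2h-y_j\le h(2-y_j)$ and $z_j\le y_j/(2-y_j)$,
\begin{equation}\label{step}
\frac1P\ge\frac1{\PP(E)}+\frac{y_j}{(2h-y_j)\PP(E)}\ge\frac1{\PP(E)}+\frac{z_j}{h\,\PP(E)}.
\end{equation}
The pair $(U-j,R)$ is ordered, and $z^{(j)}$ is admissible for it. By induction, $1/\PP(E)\ge\Psi_{U-j}(S;z^{(j)})$. On the event $E\cap\{H_j^{U-j,R}(s)=1\}$, each $k\in S$ is silent in slot $t_k$ and each $k\in\Gamma(j)\setminus S$ is silent in slot $s$, all in the network $(U-j,R)$. Applying the induction hypothesis for every $s$ gives
\[
\frac1{h\,\PP(E)}\ge\Psi_{U-j}(S\cup\Gamma(j);z^{(j)}).
\]
Substitute both bounds into (\ref{step}) and use Lemma \ref{cluster}(b).
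\end{pf}

Combining Proposition \ref{silence} with (\ref{peel}), we obtain the following necessary condition for stability. For every $i$, and all $z$ admissible for $U=\{1,\dots,i-1\}$ and $R=\{i+1,\dots,N\}$,
\begin{equation}\label{necessary}
y_i\,\Psi_U(\Gamma(i);z)\le p_i.
\end{equation}

\subsection{Discussion}

Condition (\ref{necessary}) no longer involves the queues or the traffic statistics. However, it differs from (\ref{game}) in an essential way. When the game equations are iterated, an interferer shared by many neighbors of $i$ is charged once for each of them. In a cluster sum it is charged only once, which reflects the correlation between those neighbors. The next section uses symmetry to show that this sharing costs only a constant factor in the rates.

\section{Equilibrium of the Game from a Stable Network}\label{SecNE}

Throughout this section, interference is symmetric. In Parts A and B the network is assumed to be stable. Put $\alpha_i=y_i/8$ and
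\[
Y_i=\alpha_i\Psi_{\cN}(\Gamma(i);\alpha^{(i)}).
\]
Thus $Y_i$ is the sum of $\alpha^C$ over all connected sets $C$ that contain $i$. We first show that the graph is sparse with respect to the weights $Y_i$, and then use this to choose transmission probabilities.

\subsection{Sparsity of the Weighted Graph}

\begin{proposition}\label{sparse}
We have $Y_i\le p_i/8$ for all $i$. Moreover, there is a total order $\prec$ on $\cN$ such that
\begin{equation}\label{degenerate}
\sum_{i\in\Gamma(k):\ i\succ k}Y_i\le\frac1{\sqrt3},\qquad\forall k\in\cN.
\end{equation}
\end{proposition}

\begin{pf}
For a given $i$, let $U=\{1,\dots,i-1\}$ and $R=\{i+1,\dots,N\}$. Let $\beta_j=y_j/8$ on $U$, $\beta_i=0$, and $\beta_j=p_j/8$ on $R$. These weights are admissible.

\textit{Step 1: single players.} Suppose $Y_j\le p_j/8$ for all $j>i$. Lemma \ref{cluster}(f) and (\ref{necessary}) give
\begin{equation}\label{Yi}
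Y_i\le\alpha_i\Psi_U(\Gamma(i);\beta)\le p_i/8.
\end{equation}
By downward induction, (\ref{Yi}) holds for all $i$. For $v\in U$, Lemma \ref{cluster}(f) and (c) then give
\begin{equation}\label{Yv}
Y_v\le\alpha_v\Psi_{\cN}(\Gamma(v);\alpha)\le\alpha_v(1+p_i/8)\,\Psi_U(\Gamma(v);\beta).
\end{equation}

\textit{Step 2: pairs of neighbors.} Define
\[
r_j=\frac34p_j\Big(1+\frac{p_j}8\Big)<1,\qquad \Pi_{v,i}=\prod_{j\in\Gamma(v):\ j>i}(1-r_j).
\]
Let $\gamma_j=r_j/(1-r_j)$ on $R$ and $\delta_j=y_j/4$ on $U$, both being zero elsewhere. By Lemma \ref{cluster}(a), $1/\Pi_{v,i}=\Psi_U(\Gamma(v);\gamma)$. The weights $\beta\oplus\beta\oplus\gamma\oplus\delta$ are admissible, because
\[
(1+y_j/8)^2(1+y_j/4)\le e^{y_j/2}\le(1-y_j/2)^{-1}
\]
and
\[
(1+p_j/8)^2(1-p_j)=1-\tfrac34p_j-\tfrac{15}{64}p_j^2-\tfrac1{64}p_j^3\le1-r_j.
\]
Use (\ref{Yi}), (\ref{Yv}) and Lemma \ref{cluster}(d), then Lemma \ref{cluster}(e), and finally (\ref{necessary}):
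\begin{align}
Y_i\sum_{v\in\Gamma(i)\cap U}\frac{Y_v}{\Pi_{v,i}}
&\le\frac{y_i}{16}\Big(1+\frac{p_i}8\Big)\sum_{v\in\Gamma(i)\cap U}\delta_v\Psi_U\big(\Gamma(i)\cup\Gamma(v);\beta\oplus\beta\oplus\gamma\big)\notag\\
&\le\frac{y_i}{16}\Big(1+\frac{p_i}8\Big)\Psi_U\big(\Gamma(i);\beta\oplus\beta\oplus\gamma\oplus\delta\big)\le\frac{r_i}{12}.\label{pair}
\end{align}

\textit{Step 3: averaging.} Let $K\subset\cN$ be nonempty. For $i\in K$, put $K_i=\{v\in K\cap\Gamma(i):v<i\}$ and $D_i=\sum_{v\in K_i}Y_v$. By the Cauchy--Schwarz inequality and (\ref{pair}),
\[
Y_iD_i^2\le\Big(Y_i\sum_{v\in K_i}\frac{Y_v}{\Pi_{v,i}}\Big)\Big(\sum_{v\in K_i}Y_v\Pi_{v,i}\Big)\le\frac1{12}\sum_{v\in K_i}Y_v\,r_i\Pi_{v,i}.
\]
By symmetry, $v\in K_i$ implies $i\in\Gamma(v)$. Also, the sum $\sum_{i\in\Gamma(v)}r_i\Pi_{v,i}$ telescopes to $1-\prod_{j\in\Gamma(v)}(1-r_j)\le1$. Summing over $i$ therefore gives $\sum_{i\in K}Y_iD_i^2\le\frac1{12}\sum_{v\in K}Y_v$. By symmetry and Cauchy--Schwarz again,
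\[
\sum_{k\in K}Y_k\sum_{i\in K\cap\Gamma(k)}Y_i=2\sum_{i\in K}Y_iD_i\le\frac2{\sqrt{12}}\sum_{k\in K}Y_k.
\]
Hence some $k\in K$ has $\sum_{i\in K\cap\Gamma(k)}Y_i\le1/\sqrt3$. Starting from $K=\cN$, remove such players one at a time, as in the smallest-last ordering of \cite{MB}. Let $k\prec i$ if $k$ is removed before $i$. This order satisfies (\ref{degenerate}).
\end{pf}

\subsection{Construction of the Transmission Probabilities}

The order $\prec$ need not agree with the numbering of the players. Let $\Gamma^-(i)=\{k\in\Gamma(i):k\prec i\}$, and define recursively along $\prec$
\begin{equation}\label{xdef}
x_i=\frac35\alpha_i\exp\Big(\sum_{k\in\Gamma^-(i)}x_k\Big).
\end{equation}
Each player here responds to its lower neighbors as if they were independent. The following proposition shows that the repeated exponentials are still controlled by the cluster sums.

\begin{proposition}\label{tree}
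We have $x_i\le\frac35Y_i$ for all $i\in\cN$.
\end{proposition}

\begin{pf}
Fix $i$, and assume the claim for all players in $J=\{k:k\prec i\}$. Put $\kappa=0.35$, which exceeds $3/(5\sqrt3)$. By Proposition \ref{sparse}, every $l\in J$ satisfies
\begin{equation}\label{small}
x_l\le\frac3{40},\qquad\sum_{k\in J:\ l\in\Gamma^-(k)}x_k\le\kappa.
\end{equation}
For $S\subset J$, let $(x_k^S)_{k\in J}$ be obtained by setting $x_k^S=0$ on $S$ and applying the recursion (\ref{xdef}) on $J\setminus S$. These values decrease as $S$ grows, and $x_k^\emptyset=x_k$. Define
\[
\phi(S)=\sum_{k\in J}(x_k-x_k^S).
\]
For $S,S'\subset J$, keeping only the terms with $k\in S'$ gives
\begin{equation}\label{lower}
\phi(S\cup S')-\phi(S)\ge\sum_{k\in S'}x_k^S.
\end{equation}

Let $j\in J\setminus S$ and $\varepsilon_k=x_k^S-x_k^{S\cup\{j\}}\ge0$. Then $\varepsilon_j=x_j^S$. For $k\ne j$, the inequality $1-e^{-u}\le u$ gives $\varepsilon_k\le x_k\sum_{l\in\Gamma^-(k)}\varepsilon_l$. Summing over $J$ and using (\ref{small}), we get $\sum_k\varepsilon_k\le x_j^S+\kappa\sum_k\varepsilon_k$, that is,
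\[
\phi(S\cup\{j\})-\phi(S)\le x_j^S/(1-\kappa).
\]
For $0\le u\le3/40$ we have $e^{u/(1-\kappa)}\le1+\frac53u$. Indeed, by convexity it suffices to check $u=3/40$, where $3/26<0.116<\ln(9/8)$. Furthermore, (\ref{lower}) gives
\[
\frac53x_j^S=\alpha_j\exp\Big(\sum_{k\in\Gamma^-(j)}x_k^S\Big)\le\alpha_je^{\phi(S\cup\Gamma^-(j))-\phi(S)}.
\]
Combining these three bounds,
\begin{equation}\label{sub}
e^{\phi(S\cup\{j\})}\le e^{\phi(S)}+\alpha_je^{\phi(S\cup\Gamma^-(j))}.
\end{equation}

We now claim that, for every initial segment $I$ of $(J,\prec)$ and every $S\subset I$,
\begin{equation}\label{compare}
e^{\phi(S)}\le\Psi_I(S;\alpha\ind_I),
\end{equation}
where $\alpha\ind_I$ equals $\alpha$ on $I$ and zero elsewhere. This is clear for $I=\emptyset$. Otherwise, let $j$ be the $\prec$-largest member of $I$, and assume (\ref{compare}) for $I-j$. If $j\notin S$, the claim follows by monotonicity. If $j\in S$, apply (\ref{sub}) to $S-j$. Both $S-j$ and $(S-j)\cup\Gamma^-(j)$ lie in $I-j$, so the induction hypothesis and monotonicity give
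\[
e^{\phi(S)}\le\Psi_{I-j}(S;\alpha\ind_{I-j})+\alpha_j\Psi_{I-j}(S\cup\Gamma(j);\alpha\ind_{I-j}).
\]
By Lemma \ref{cluster}(b), this is (\ref{compare}).

Finally, (\ref{xdef}), (\ref{lower}) and (\ref{compare}) yield
\[
x_i\le\tfrac35\alpha_ie^{\phi(\Gamma^-(i))}\le\tfrac35\alpha_i\Psi_J(\Gamma^-(i);\alpha\ind_J)\le\tfrac35Y_i,
\]
which completes the induction.
\end{pf}

\subsection{Comparison of the Two Regions}

Let $\tau_i=\PP(T_i^{\cN,\emptyset}(0)=1)$. This is the limiting probability that player $i$ transmits in the buffered network started empty.

\begin{thm}\label{main}
Let interference be symmetric, and let the inputs be mutually independent and jointly stationary and ergodic. If the buffered network is stable at rates $\uy$, then $\uy/20\in\cY^\circ$. Consequently,
\[
\cY^\circ\subset\cS\subset20\,\cY^\circ.
\]
Moreover, the NE $\uq^*$ of the game with target rates $\uy/20$ satisfies $q_i^*\le\frac3{20}\tau_i$ for all $i$.
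\end{thm}

\begin{pf}
Put $q_i=1-e^{-x_i}$. By Propositions \ref{sparse} and \ref{tree}, $x_i\le3/40$ and $\sum_{j\in\Gamma(i):\,j\succ i}x_j\le0.35$. Using $1-e^{-x}\ge x(1-x/2)$ and (\ref{xdef}),
\[
q_i\prod_{j\in\Gamma(i)}(1-q_j)\ge\Big(1-\frac{x_i}2\Big)\frac35\alpha_i\,e^{-0.35}\ge\frac{77}{80}\cdot\frac3{40}\cdot\frac7{10}\,y_i>\frac{y_i}{20}.
\]
Thus $\uy/20\in\cY^\circ$, and $q_i^*\le q_i\le x_i\le\frac35Y_i$.

Now apply Lemma \ref{activity} to the ordered pair $(\cN,\emptyset)$, with $j=i$ and $E$ the sure event. Proposition \ref{silence} for $(\cN-i,\emptyset)$ gives $1/h\ge\Psi_{\cN-i}(\Gamma(i);\alpha^{(i)})=Y_i/\alpha_i$. Hence $\tau_i\ge y_i/(2h)\ge4Y_i$, and $q_i^*\le\frac3{20}\tau_i$.
\end{pf}

In summary, suppose that some choice of arrival processes and transmission opportunities carries the rates $\uy$. Then best responses, started from $\underline0$ with targets $\uy/20$, converge. Standard Aloha with the resulting probabilities stabilizes all arrivals allowed by the model whose rates are strictly below $\uy/20$. At the NE, player $i$ spends $20q_i^*/y_i\le3\tau_i/y_i$ transmissions per delivered packet, at most three times its cost in the original network.

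\subsection{Stable Throughput versus Topology}

For a positive traffic pattern $\underline c$, let $s^*=\sup\{s:s\underline c\in\cS\}$. For a probability vector $w$ on $\cN$, put $W_i=w_i+\sum_{j\in\Gamma(i)}w_j$, and define
\[
\Lambda(\underline c)=\sup_w\prod_{i:\,w_i>0}\Big(\frac{c_iW_i}{w_i}\Big)^{w_i}.
\]

\begin{cor}
Under symmetric interference, $\dfrac1{e\Lambda(\underline c)}\le s^*\le\dfrac{20}{\Lambda(\underline c)}$.
\end{cor}

\begin{pf}
Let $s_0=\sup\{s:s\underline c\in\cY^\circ\}$. Theorem \ref{main} gives $s_0\le s^*\le20s_0$. The value $s_0$ is given by the concave maximization
\[
\ln s_0=\sup_{\uq\in(0,1)^N}\min_w\sum_i\Big[w_i\ln\frac{q_i}{c_i}+(W_i-w_i)\ln(1-q_i)\Big].
\]
The objective is continuous, concave in $\uq$ and linear in $w$, and $w$ ranges over a compact convex set. The minimax theorem \cite{Sion} therefore allows us to exchange the two operations. As in \cite{KST,GS}, for $w_i>0$ the supremum of the $i$th term is its value at $q_i=w_i/W_i$, with $0\ln0=0$. For $w_i=0$ it is zero. Since $-w_i\le(W_i-w_i)\ln(1-w_i/W_i)\le0$, we get $1/(e\Lambda)\le s_0\le1/\Lambda$.
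\end{pf}

This is a rigorous counterpart, for buffered networks, of the empirical throughput formula in \cite{LCW}. When all players have the same rate, taking $w$ uniform shows that the total stable throughput is at most
\[
20N\Big/\prod_{i\in\cN}\big(1+|\Gamma(i)|\big)^{1/N}.
\]
On a $d$-regular graph, the inequality of arithmetic and geometric means also gives $\Lambda(\underline1)\le\sup_w\sum_iW_i=d+1$. The largest total throughput at a common rate then lies between $N/(e(d+1))$ and $20N/(d+1)$, even if the players use different transmission probabilities.

\section{Case Studies}\label{SecCase}

This section examines the limits of Theorem \ref{main}. Independence between the players cannot be dropped. On a complete bipartite graph, the two sides could share an alternating schedule with a random phase, and carry any common rate below $1/2$. Part A shows that a factor larger than 1 is needed even for standard Aloha with Bernoulli arrivals. Part B determines what happens without symmetry.

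\subsection{A Chain of Three Players}

Consider the chain $1$--$2$--$3$ of \cite{LCW}, with $y_1=y_3=0.15$. Condition (\ref{game}) requires $q_2\le0.85$ and $y_2\le q_2(1-0.15/(1-q_2))^2$. The right side is largest at the root $q_2\approx0.522$ of $q^2-2.15q+0.85$, where it is less than $0.246$. This is the fold point observed in \cite{LCW}.

Nevertheless, standard Aloha with Bernoulli arrivals and $\underline p=(1,\frac12,1)$ is stable at $y_2=0.25$. The queues of players 1 and 3 are bounded by single queues $V_1,V_3$ with service $1-\xi_2$. The queue of player 2 is then bounded by a single queue with service $\xi_2\ind\{V_1=V_3=0\}$. By Theorem \ref{loynes}, it suffices to show that this service has stationary mean above $0.25$.

The same theorem gives $\PP(V_1(0)=0)=1-0.15/0.5=0.7$. Given the process $\xi_2$, the two queues are independent, and each is empty at time 0 with the same probability $\rho$. We have $\EE[\rho\mid\xi_2(-1)=1]=0.7\cdot0.85=0.595$, and hence $\EE[\rho\mid\xi_2(-1)=0]=0.805$. Since $\rho$ is independent of $\xi_2(0)$, the mean service is
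\[
\tfrac12\EE\rho^2\ge\tfrac14(0.595^2+0.805^2)>0.2505.
\]

\subsection{Directed Interference}

\begin{thm}\label{directed}
Consider interference that need not be symmetric, with $|\Gamma(i)|\le\Delta$ for all $i$, where $\Delta\ge3$.

(a) If the inputs are mutually independent and jointly stationary and ergodic, and the network is stable at rates $\uy$, then $\uy/(60\ln\Delta)\in\cY$.

(b) For every sufficiently large $\Delta$, there is such an interference graph on which standard Aloha with independent Bernoulli arrivals is stable at some rates $\uy$, while $32\uy/\ln\Delta\notin\cY$.
\end{thm}

\begin{pf}
(a) In the network $(U,R)$ of (\ref{peel}), each $j\ne i$ has $T_j^{U,R}\ge T_j^{\{j\},\emptyset}$. The latter processes are independent, and have means at least $y_j/2$ by Lemma \ref{activity}. Hence $y_i\le\prod_{j\in\Gamma(i)}(1-y_j/2)$, and so $\sum_{j\in\Gamma(i)}y_j\le2\ln(1/y_i)$. Put
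\[
u_i=\frac{y_i}{4\ln\Delta}+\frac1\Delta\le1,\qquad q_i=1-e^{-u_i}\ge\frac{u_i}2.
\]
Then
\[
q_i\prod_{j\in\Gamma(i)}(1-q_j)\ge\frac{u_i}{2e}\,y_i^{1/(2\ln\Delta)}.
\]
If $y_i\ge\Delta^{-2}$, the last factor is at least $1/e$, and the right side is at least $y_i/(8e^2\ln\Delta)$. Otherwise both $u_i$ and the last factor are at least $\sqrt{y_i}$, and the right side is at least $y_i/(2e)$. Since $8e^2<60$, part (a) follows.

(b) Let $K$ be the least integer with $2^{K-2}>\ln\Delta$, so that $4^K\le64\ln^2\Delta$. Take $K$ layers of $\Delta$ players. Layer 1 suffers no interference, and the interferers of each player in layer $k\ge2$ are the players of layer $k-1$. Put
\[
c_1=c_K=1,\qquad c_k=2^{k-1}e^{-2^{k-2}}\quad(1<k<K).
\]
Then $c_k\le1$ and $\sum_kc_k<4$.

\textit{The game.} Suppose (\ref{game}) holds with rate $c_k/\Delta$ in layer $k$, and let $X_k\le\Delta$ be the sum of the $q_j$ over that layer. Then $X_1\ge1$ and $X_k\ge c_ke^{X_{k-1}}$. It follows that $X_k\ge2^{k-1}$ for $k<K$, and that $X_K\ge e^{2^{K-2}}>\Delta$. So these rates are not in $\cY$.

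\textit{The queues.} Let $s=(\ln\Delta)/32$. Give every player $p_j=1$, and give each player in layer $k$ Bernoulli arrivals of rate $\nu_k=sc_k/\Delta$. We prove by induction that layer $k$ eventually coincides with a finite stationary version, from every initial backlog, and that this version is entirely empty with probability
\begin{equation}\label{layers}
\pi_k\ge4^{-k}\exp\Big(-2s\sum_{l\le k}c_l\Big).
\end{equation}
This implies stability. For large $\Delta$, the right side of (\ref{layers}) is at least $4^{-K}\Delta^{-1/4}\ge\Delta^{-1/3}$.

Let $H(t)$ indicate that the stationary version of layer $k-1$ is empty, and put $\pi=\pi_{k-1}$. For $k=1$, take $H\equiv1$ and $\pi=1$. The process $H$ is independent of the arrivals to layer $k$, and $\nu_k/\pi\le\Delta^{-2/3}\ln\Delta<1$. Theorem \ref{loynes} with $\sigma=H$ gives the stationary version of layer $k$ and the eventual coincidence.

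By Theorem \ref{kac}, with probability at least $\pi/2$ we have $H(0)=1$ and $g_m\le2m/\pi$ for all $m$. Fix such a realization of $H$. By the formula in Theorem \ref{loynes}, a queue in layer $k$ holds two or more packets at time 0 only if, for some $m\ge1$, it received at least $m+1$ packets in the preceding $g_m$ slots. The probability that this happens to some queue of the layer is at most
\[
\Delta\sum_{m\ge1}\binom{g_m}{m+1}\nu_k^{m+1}\le\Delta\sum_{m\ge1}\Big(\frac{2e\nu_k}{\pi}\Big)^{m+1}=O(\Delta^{-1/3}\ln^2\Delta).
\]
This is at most $1/2$ for large $\Delta$, uniformly in $k$. If it does not happen and the layer has no arrival in slot 0, the whole layer is empty at time 1. Therefore
\[
\pi_k\ge\frac\pi4(1-\nu_k)^\Delta\ge\frac\pi4e^{-2sc_k},
\]
which proves (\ref{layers}).
\end{pf}

In this example, a single clear slot empties a whole layer with constant probability, apart from new arrivals. The loads of successive layers therefore add in the exponent of (\ref{layers}), whereas in the game they form a tower of exponentials.

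\section{Conclusions and Future Work}\label{SecConc}

In this paper, we compare the Aloha game with spatial reuse to the buffered network that it models, for inputs that are independent across players and jointly stationary and ergodic. We bound the probability of joint silence by the reciprocal of a cluster sum, without assuming that the queues are independent. Under symmetric interference, this bound yields an NE at one twentieth of any stable rate vector. Under directed interference, the worst-case loss is logarithmic in the number of interferers.

We do not claim that 20 is the best constant. The chain of three players shows only that the best constant exceeds 1, and finding it remains open. Since the game's region is that of the local lemma, it is natural to ask whether standard Aloha with Bernoulli arrivals and symmetric interference can ever be stable outside Shearer's region \cite{Shearer}. Future work could also extend the comparison to capture models such as that of \cite{YD}, where interference is a matter of degree.

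\end{document}
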